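# VARIABLE METRIC ALGORITHMS FOR NONSMOOTH CONVEX PROBLEMS: THE BEST METRIC OF A LINEAR FAMILY AT AN ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

## FOREWORD

In a known metric, minimization of a Lipschitz convex function in large dimension takes $q^2+O(1)$ subgradient evaluations, where $q$ is the Lipschitz constant times the initial distance divided by the accuracy. Suppose we know only that the matrix which should multiply the subgradient lies in a given $N$-dimensional linear space and, after normalization, has eigenvalues in $[1/\Lambda,\Lambda]$. We prove that $q^2+O(N\ln^2(3q)\ln(2q\Lambda))$ evaluations suffice in every dimension. The leading term is unchanged, including its constant. For some spaces an additional term of order $N$ is necessary once $\Lambda\ge 2N^2$. These estimates count oracle calls, not arithmetic operations.

## 1. INTRODUCTION

Uryas'ev [1] proposed to treat the matrix of a subgradient algorithm as a second unknown and to adapt it during the minimization. This was an alternative to the space dilation algorithms of Shor [2]. He observed that the value of the objective at the trial point is convex in the matrix, and he also restricted the matrix to a linear space, that of symmetric matrices. For nonsmooth functions he proved convergence, without a rate. It is natural to ask how much is lost by adapting the matrix instead of being given the best one.

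For smooth strongly convex functions there are several answers. Multidimensional backtracking attains the rate of the best diagonal matrix up to a factor $\sqrt{2n}$ in dimension $n$ [3]. Online scaling attains the rate of the best fixed matrix asymptotically [4]. An accelerated rate with an additional learning term is reported in [5].

For nonsmooth functions, adaptive matrices are usually analysed through regret bounds [6–8]. These bounds lose constant, logarithmic or dimension-dependent factors against the best matrix. In Section 2 we show that, for general linear families, a regret bound must lose a power of $N$. Cutting-plane methods need no good metric, but their estimates grow with $n$ [9, 10].

We show that with exact subgradients the loss is only additive. The optimal number of calls in a known metric is $q^2+O(1)$ [11, 12]. The results are as follows.

- If the matrix is an unknown member of an $N$-dimensional linear space, the extra cost is $N$ times logarithms of $q$ and of the spectral bound $\Lambda$. This also holds with constraints and for convex–concave games on compact sets (Theorem 1).
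- For a sequence of problems with a common metric and known optimal values, the extra cost is paid once (Theorem 2).
- In the worst case over the spaces, and for $\Lambda\ge2N^2$, the extra cost is optimal up to logarithms, even among randomized methods (Theorem 3).
- It matters that the linear space contains the matrix multiplying the subgradient, as in [1]. If it contains the inverse matrix instead, three parameters can cost a power of $\Lambda$ (Theorem 4).

The estimates are of interest when $N$ is much smaller than $n$. Examples are separate step sizes for $N$ groups of variables, convolutions with $N$ free coefficients, and polynomials of degree less than $N$ in a fixed symmetric matrix. The iterations are expensive: the algorithm stores all subgradients and averages over matrices. Section 6 shows that a sample mean is enough.

The closest earlier result known to us is statistical. Srebro and Ben-David [13] proved that the sample size for learning a kernel is, up to constants and logarithms, the sum of a margin term and the dimension of the kernel family. That result concerns independent examples and does not give an algorithm for our problem.

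We use three known ideas: projection of a fixed centre onto accumulated cuts [14], convexity of the inverse squared margin in the kernel [15], and exponential weights on a convex body [16, 17]. The new step is Lemma 2.

## 2. IDEA OF THE APPROACH

Consider the problem

$$f(x)\to\min_{x\in X},\tag{1}$$

where $f$ is convex on $R^n$ and $X$ is a known closed convex set. A point $x^0\in X$ and an accuracy $\varepsilon>0$ are given. A call at $x\in X$ returns $f(x)$ and a subgradient. We count calls up to and including the first one made at an $\varepsilon$-solution, that is, at a point with $f(x)-f^*\le\varepsilon$.

Let $G$ be a known linear space of symmetric $n\times n$ matrices, $\dim G=N$, and let $\Lambda\ge1$ be given. Write $\|v\|_H^2=\langle v,Hv\rangle$. We call $H_*$ *admissible* if

$$H_*\in G,\qquad \Lambda^{-1}I\preceq H_*\preceq\Lambda I,\qquad \|g\|_{H_*}\le1\ \text{ for every returned vector } g.\tag{2}$$

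Thus the Lipschitz constant is absorbed into the matrix. Problem (1) belongs to the class $P(G,\Lambda,q)$, $q\ge1$, if for some admissible $H_*$ and some minimizer $x^*$

$$\|x^*-x^0\|_{H_*^{-1}}\le q\varepsilon .\tag{3}$$

Until an $\varepsilon$-solution is met, $x^*$ lies in the set

$$X_t=\{u\in X:\ \langle g^i,x^i-u\rangle\ge\varepsilon,\ \ 0\le i<t\},$$

where $g^i$ is the subgradient at the trial point $x^i$. For positive definite $H$ put

$$D(H,u)=\frac{\|u-x^0\|^2_{H^{-1}}}{2\varepsilon^2},\qquad F_t(H)=\min_{u\in X_t}D(H,u),\tag{4}$$

and let $u_t(H)$ be the minimizer. When $X=R^n$ it has the variable metric form $u_t(H)=x^0-Hp$, where $p$ is a nonnegative combination of the subgradients.

If $H_*$ were known, we would take $x^t=u_t(H_*)$. Each unsuccessful call would then raise $F_t(H_*)$ by at least $1/2$, while $F_t(H_*)\le q^2/2$. So there would be at most $q^2$ unsuccessful calls.

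Since $H_*$ is unknown, we average the points $u_t(H)$ with weights $e^{-\lambda F_t(H)}$. The danger is that a set of matrices of very small weight pulls the average far away, so that the next cut affects only those matrices. We exclude this by using the joint convexity of $D$ in $(H,u)$. It implies that every linear functional of $u_t(H)$ behaves almost like a log-concave random variable.

A bound on the regret $\sum_{t<T}\langle g^t,x^t-u\rangle$ cannot give the same result. Let $G$ consist of all symmetric $k\times k$ matrices, and let $g^t$ run cyclically through the coordinate vectors with independent random signs. Let $u\in\{-1,1\}^k$ have signs opposite to those of $\sum_t g^t$, and put $H=(I+uu^T)/2$. Then $\|g^t\|_H=1$ and $\|u\|^2_{H^{-1}}<2$. Yet for $T\ge k$ every method has expected regret of order $\sqrt{kT}$. An average regret $\varepsilon$ therefore takes order $\sqrt N/\varepsilon^2$ steps.

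## 3. CONVERGENCE FOR NONSMOOTH FUNCTIONS

Fix $\delta\in(0,1]$ and put

$$\lambda=\Big(400\ln\frac3\delta\Big)^{-2},\qquad A=\frac{3N}{\lambda}\ln\frac{4\Lambda^2}{\delta},\qquad \Theta=\{H\in G:\ 0\prec H\prec\Lambda I\}.$$

Integrals are taken with respect to Lebesgue measure on $G$.

**ALGORITHM 1**

**STEP I** Initialization: $t=0$, $X_0=X$, $\Theta_0=\Theta$, and $w_0=1$ on $\Theta$.

**STEP II**

1. Define $F_t$ and $u_t$ by (4). Put $w_t=w_0e^{-\lambda F_t}$ on $\Theta_t$ and $w_t=0$ elsewhere.
2. Compute $Z_t=\int w_t(H)\,dH$ and $x^t=Z_t^{-1}\int u_t(H)\,w_t(H)\,dH$.
3. Obtain the vector $g^t$ at the point $x^t$.

**STEP III** Put
$$X_{t+1}=\{u\in X_t:\langle g^t,x^t-u\rangle\ge\varepsilon\},\qquad \Theta_{t+1}=\{H\in\Theta_t:\|g^t\|_H\le1\}.$$
If $X_{t+1}$ is empty, stop.

**STEP IV** Increase $t$ by one and go to Step II.

The algorithm is well defined. All matrices of $\Theta$ with sufficiently small norm belong to $\Theta_t$, so $Z_t>0$. Since $\|u_t(H)-x^0\|^2\le2\Lambda\varepsilon^2F_t(H)$, all moments of $u_t$ with respect to $w_t$ are finite. Also $x^t\in X_t$.

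**THEOREM 1** *Algorithm 1 has the following properties.*

*1) Let the vectors $g^t$ be arbitrary, and let $H_*$ satisfy (2). If $u\in X_T$, then*

$$T\le(1+\delta)\,\varepsilon^{-2}\|u-x^0\|^2_{H_*^{-1}}+A .\tag{5}$$

*2) On every problem of $P(G,\Lambda,q)$ it meets an $\varepsilon$-solution within $(1+\delta)q^2+A+1$ calls. For $\delta=1$ and $\delta=q^{-2}$ this gives, respectively,*

$$2q^2+O(N\ln(2\Lambda))\qquad\text{and}\qquad q^2+O\big(N\ln^2(3q)\ln(2q\Lambda)\big)\tag{6}$$

*calls, with absolute constants.*

*3) Under the assumptions of statement 1, let $\|u-x^0\|_{H_*^{-1}}\le q\varepsilon$ for all $u\in X$. Then the algorithm stops after $T\le(1+\delta)q^2+A+1$ calls, and there are numbers $\alpha_t\ge0$ with sum one such that*

$$\max_{u\in X}\sum_{t<T}\alpha_t\langle g^t,x^t-u\rangle<\varepsilon .\tag{7}$$

Inequality (7) is an accuracy certificate in the sense of [18], and the $\alpha_t$ can be found without further calls. In a convex–concave game, let $g^t$ consist of the subgradient of the minimizing player and the negative supergradient of the maximizing player. Then (7) shows that the duality gap at $\sum\alpha_tx^t$ is less than $\varepsilon$.

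**PROOF** We use two classical facts.

- (Prékopa [19].) Integrating a log-concave function over some of its variables gives a log-concave function.
- (Borell [20].) Let $\mathbf P$ be a log-concave probability measure, $s$ a seminorm, and $\pi=\mathbf P(s>1)<1/2$. Then $\mathbf P(s>r)\le\pi\,(\pi/(1-\pi))^{(r-1)/2}$ for $r\ge1$.

Fix an iteration $t$ for which $X_{t+1}$ is nonempty, and write $g=g^t$. The function $D$ is jointly convex, because
$$\tfrac12\|v\|^2_{H^{-1}}=\sup_y\big(\langle y,v\rangle-\tfrac12\langle y,Hy\rangle\big).$$
Hence $F_t$ is convex and the density $w_t/Z_t$ is log-concave. Let $\mathbf P$ and $\mathbf E$ refer to this density, and define

$$s(H)=|\langle g,Hg\rangle|,\qquad m(H)=\varepsilon^{-1}\langle g,u_t(H)-x^t\rangle,\qquad M=\sqrt\lambda\,m .$$

The function $s$ is a seminorm on $G$, and $\mathbf EM=0$ by the choice of $x^t$.

The point $u_t(H)$ is the projection of $x^0$ onto $X_t$. So for $u\in X_t$ we have $D(H,u)-F_t(H)\ge\|u-u_t(H)\|^2_{H^{-1}}/(2\varepsilon^2)$. The Cauchy–Schwarz inequality gives

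$$\varepsilon^{-2}\langle g,u-u_t(H)\rangle^2\le2s(H)\big(D(H,u)-F_t(H)\big),\qquad u\in X_t .\tag{8}$$

Denote by $\gamma$ the standard normal density.

**LEMMA 1** *There is a log-concave function $\rho$ on the real line such that*

$$\mathbf E\,\gamma(z-M)\le\rho(z)\le\mathbf E\,\gamma\Big(\frac{z-M}{\sqrt{1+s}}\Big).\tag{9}$$

**PROOF** Put

$$Q(H,y)=\min_{u\in X_t}\Big[D(H,u)+\tfrac12\big(y-\varepsilon^{-1}\langle g,u-x^t\rangle\big)^2\Big].$$

The expression in brackets is convex in $(H,y,u)$, so $Q$ is convex in $(H,y)$. Taking $u=u_t(H)$ gives $Q\le F_t+(y-m)^2/2$.

For any $u\in X_t$ put $d=\varepsilon^{-1}\langle g,u-u_t(H)\rangle$. By (8) and the Cauchy–Schwarz inequality,

$$(y-m)^2=\big(d+(y-m-d)\big)^2\le(1+s)\big[2(D(H,u)-F_t(H))+(y-m-d)^2\big].$$

Therefore $Q\ge F_t+(y-m)^2/(2(1+s))$. It follows that

$$\rho(z)=\frac1{\sqrt{2\pi}\,Z_t}\int_{\Theta_t}w_0(H)\,e^{-\lambda Q(H,\,z/\sqrt\lambda)}\,dH$$

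satisfies (9). This function is log-concave by Prékopa's theorem. □

**LEMMA 2** *If $\mathbf P(s>1)\le\lambda/2$ and $\mathbf P(M>1)\le2\lambda$, then*

$$\mathbf P(M\ge z)\le\tfrac16e^{-(z-5)/11}\qquad\text{for } z\ge5 .\tag{10}$$

**PROOF** Note that $\lambda<0.01$. Borell's inequality gives $\mathbf P(s>r)\le\frac\lambda2e^{-(r-1)}$ for $r\ge1$, and so

$$\mathbf E[\,1+s;\ s>1\,]\le\tfrac32\lambda .\tag{11}$$

The function $S(z)=\int_z^\infty\rho$ is log-concave. The left inequality in (9) implies

$$\mathbf P(M\ge z)\le2S(z)\qquad\text{for all } z.\tag{12}$$

Now integrate the right inequality in (9) over $z\ge5$. Treat separately the events $\{s>1\}$, $\{s\le1,\ M>1\}$ and $\{s\le1,\ M\le1\}$. This gives

$$S(5)\le\tfrac32\lambda+2\sqrt2\,\lambda+\sqrt2\int_{2\sqrt2}^\infty\gamma<\tfrac1{12}.$$

Let $a=\mathbf E\max(-M,0)$. Markov's inequality gives $\mathbf P(M\ge-2a)\ge1/2$, so $S(-2a)\ge1/4$ by (12). Thus the concave function $\ln S$ decreases by more than $1$ between $-2a$ and $5$. Beyond $5$ it decreases at least as fast. With (12) we obtain

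$$\mathbf P(M\ge z)\le\tfrac16e^{-(z-5)/(5+2a)},\qquad z\ge5 .\tag{13}$$

Integrate $\mathbf P(M>z)$ over $[0,1]$, $[1,5]$ and $[5,\infty)$. Since $a=\mathbf E\max(M,0)-\mathbf EM$, we get

$$a\le1+8\lambda+\frac{5+2a}6-\mathbf EM .\tag{14}$$

As $\mathbf EM=0$, this yields $a<2.9$. Substitution in (13) proves (10). □

**LEMMA 3** *We have $Z_{t+1}\le Z_t\exp\big(-\frac\lambda2(1-\frac\delta4)\big)$.*

**PROOF** Write $y_+=\max(y,0)$. For $u\in X_{t+1}$ we have $\varepsilon^{-1}\langle g,u_t(H)-u\rangle\ge1+m$. By (8), $F_{t+1}\ge F_t+(1+m)_+^2/2$ wherever $s\le1$. Hence

$$\frac{Z_{t+1}}{Z_t}\le B:=\mathbf E\big[\,e^{-\lambda(1+m)_+^2/2};\ s\le1\,\big].$$

If $B\le1-\lambda/2$, the lemma follows. Suppose $B>1-\lambda/2$. Then $\mathbf P(s>1)<\lambda/2$ and $(1-e^{-1/2})\,\mathbf P(M>1)<\lambda/2$, so Lemma 2 applies.

For $\lambda m\le1/2$ we have

$$e^{-\lambda(1+m)_+^2/2}\le e^{-\lambda/2}(1-\lambda m).\tag{15}$$

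If $m\ge-1$, this follows from $\ln(1-y)\ge-y-y^2$ for $y\le1/2$ and from $\lambda^2m^2\le\lambda m^2/2$. If $m<-1$, the left side has the same value as at $m=-1$, and the right side is larger. For $\lambda m>1/2$ the left side of (15) is at most $e^{-\lambda/2}$.

Put $\ell=\ln(3/\delta)>1$ and $b=1/(2\sqrt\lambda)=200\ell$. The event $\lambda m>1/2$ is the event $M>b$. Therefore

$$B\le e^{-\lambda/2}\big(1-\sqrt\lambda\,\mathbf EM+\sqrt\lambda\,\mathbf E[M;\,M>b]\big).\tag{16}$$

By (10),

$$\sqrt\lambda\,\mathbf E[M;\,M>b]\le\frac{b+11}{12b}\,e^{-(b-5)/11}\le e^{-18\ell}\le\frac{\lambda\delta}{16}.$$

The last step uses $\lambda\delta/16\ge10^{-6}e^{-2\ell}$. Since $\mathbf EM=0$, we conclude that $B\le\exp(-\lambda/2+\lambda\delta/16)$. This is stronger than required. □

We can now prove statement 1. Consider the set

$$\Theta'=\Big(1-\frac\delta4\Big)H_*+\frac{\delta}{4\Lambda^2}\,\Theta .$$

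Its elements satisfy $(1-\delta/4)H_*\prec H\prec H_*$. Hence $\Theta'\subset\Theta_T$, and $F_T(H)\le D(H_*,u)/(1-\delta/4)$ on $\Theta'$. Comparison of the volumes of $\Theta'$ and $\Theta$ gives

$$\frac{Z_T}{Z_0}\ge\Big(\frac\delta{4\Lambda^2}\Big)^N\exp\Big(-\frac{\lambda D(H_*,u)}{1-\delta/4}\Big).\tag{17}$$

Lemma 3 applies for all $t<T$. Together with (17) it gives

$$T\le\frac{2D(H_*,u)}{(1-\delta/4)^2}+\frac{2N}{\lambda(1-\delta/4)}\ln\frac{4\Lambda^2}\delta .$$

Since $(1-\delta/4)^{-2}\le1+\delta$, inequality (5) follows.

If none of $x^0,\dots,x^{T-1}$ is an $\varepsilon$-solution, then $\langle g^t,x^t-x^*\rangle\ge f(x^t)-f^*>\varepsilon$ for $t<T$. So $x^*\in X_T$, and statement 2 follows from (3) and (5).

In statement 3, inequality (5) shows that $X_T$ becomes empty within the stated number of calls. As $X$ is compact, $\max_{u\in X}\min_{t<T}\langle g^t,x^t-u\rangle<\varepsilon$. The minimax theorem gives (7). □

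## 4. ALGORITHM WITH INHERITED WEIGHTS

In [1] the matrix is carried from one outer iteration to the next. Here we can carry the weight function.

Suppose $k$ problems of the form (1), with known optimal values, are solved in turn. Each has its own function, feasible set, starting point and accuracy. These may depend on the earlier results.

**ALGORITHM 2** Apply Algorithm 1 to the current problem until some $x^t$ has the required accuracy. Then pass to the next problem, taking the current $w_t$ as the new $w_0$.

**THEOREM 2**

*1) Suppose one matrix $H_*$ is admissible for all the problems, and the $r$-th problem satisfies (3) with $q=q_r$. Then the total number of calls is at most*

$$(1+\delta)\sum_{r=1}^kq_r^2+k+A .$$

*2) In problem (1), let $f^*$ be known and $H_*$ be admissible. Suppose every $x\in X$ is within $\|\cdot\|_{H_*^{-1}}$-distance $\kappa(f(x)-f^*)$ of a minimizer. Put $\Delta=f(x^0)-f^*>\varepsilon$. Then an $\varepsilon$-solution can be found in*

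$$(8\kappa^2+1)\lceil\log_2(\Delta/\varepsilon)\rceil+O(N\ln(2\Lambda))$$

*calls, without knowledge of $\kappa$.*

**PROOF** Each inherited weight is log-concave, is at most one, and is positive at all matrices of $\Theta$ with sufficiently small norm. Lemmas 1–3 use nothing else about $w_0$. Thus every unsuccessful call reduces the total weight as in Lemma 3. Passing to a new problem leaves the total weight unchanged.

On $\Theta'$ the final weight is at least $\exp\big(-\lambda\sum_rq_r^2/(2(1-\delta/4))\big)$. The calculation following (17) therefore bounds the number of unsuccessful calls by $(1+\delta)\sum q_r^2+A$. There are $k$ successful calls.

For statement 2 take $\delta=1$ and the accuracies $2^{-r}\Delta$, $r=1,2,\dots$ Start each run at the point found by the preceding one. Then (3) holds with $q_r=2\kappa$. □

## 5. LOWER BOUNDS

In this section a method may be randomized and may use any amount of memory and computation. We say that it solves a class in $T$ calls if, for every problem of the class and every rule for selecting subgradients, it meets an $\varepsilon$-solution within $T$ calls with probability at least $2/3$.

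We take $X=R^n$ and $x^0=0$. Replacing $f(x)$ by $cf(x/c)$ shows that the value of $\varepsilon$ is immaterial when $q$ is fixed.

**THEOREM 3** *Let $N\ge32$ and $q\ge2$. Let $K$ be an integer with $1\le K\le\frac14\min(q^2,N)$, and let $\Lambda\ge2N^{2K}$. Then for some $n$ there is an $N$-dimensional space $G$ such that every method solving $P(G,\Lambda,q)$ needs more than*

$$q^2+KN/8$$

*calls.*

The case $K=1$ matches the second estimate in (6) up to logarithmic factors in the additive term. Larger $K$ show that, in the stated range, the factor $\ln\Lambda$ is also needed, up to a factor $\ln N$.

**PROOF** We hide successive parts of the function along random directions, as in [21].

*Construction.* Put $L=\lfloor q^2\rfloor-1-K$, so that $L>K$. A point $x$ consists of vectors $x_{ij}\in R^d$, $1\le i\le L$, $1\le j\le N$, where $d$ will be large. The space $G$ consists of the matrices that multiply each $x_{ij}$ by a number $h_j$.

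Choose independent uniform unit vectors $v_1,\dots,v_L\in R^d$, and put $\xi_{ij}=\langle v_i,x_{ij}\rangle$. Let $J_1=\{1,\dots,N-1\}$. For $i=1,\dots,K$ choose $j_i$ uniformly in $J_i$ and put $J_{i+1}=J_i\setminus\{j_i\}$. Define the *levels*

$$\varphi_i(x)=N^{i-1}\max_{j\in J_{i+1}}\Big(|J_i|\,\xi_{ij}-\sum_{l\in J_i}\xi_{il}\Big)\quad(i\le K),\qquad \varphi_i(x)=\xi_{iN}\quad(i>K).$$

Put $\varepsilon=\sqrt{L+K}/q<1$, $\tau=(1-\varepsilon)/(L+1)$, and

$$f(x)=\max\Big\{-1,\ \ \|x\|/L-2,\ \ \max_{i\le L}\big(\varphi_i(x)-i\tau\big)\Big\}.$$

The oracle returns the gradient of the first active piece, in the order written and with indices increasing.

*Membership in the class.* Take $h_N=1$, $h_{j_i}=\frac12N^{-2(i-1)}$ for $i\le K$, and $h_j=\frac12N^{-2K}$ for $j\in J_{K+1}$. These numbers lie in $[1/\Lambda,1]$. Call the resulting matrix $H_*$.

Consider a gradient of level $i\le K$. The index $j_i$ contributes $1/2$ to its squared $H_*$-norm. The indices in $J_{i+1}$ have $h_j\le\frac12N^{-2i}$, so together they contribute at most $N^{2(i-1)}\cdot N^2\cdot\frac12N^{-2i}=\frac12$. The remaining gradients have Euclidean norm at most one. Thus $H_*$ is admissible.

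Let $x^*$ have components $x^*_{ij_i}=N^{1-i}v_i$ for $i\le K$, $x^*_{iN}=-v_i$ for $i>K$, and zero elsewhere. Then all $\varphi_i(x^*)=-1$ and $\|x^*\|\le L$, so $f(x^*)=-1=f^*$. Moreover
$$\|x^*\|^2_{H_*^{-1}}=2K+(L-K)=q^2\varepsilon^2 .$$

*An auxiliary oracle.* It keeps a counter $i$, initially $1$, and operates while $i\le L$. It treats a query $x$ as follows.

1. If $i\le K$, call the first index maximizing $\xi_{ij}$ over $j\in J_i$ the *guess*. If the guess is $j_i$, increase $i$ and repeat this point.
2. Answer for the function obtained from $f$ by deleting the levels after $i$.
3. If $i>K$, increase $i$.

Suppose point 2 is reached with $i\le K$. Then the guess was wrong, so the maximum in $\varphi_i$ may be taken over all of $J_i$ without changing the answer. Hence $\varphi_i(x)\ge0$, and the answer says nothing about $j_i$ except that the guess was wrong.

Conditionally on the earlier levels, the probability that one of the first $k$ guesses at level $i$ is right is therefore at most $k/|J_i|$. So the total number $W$ of wrong guesses stochastically dominates a sum of independent variables uniform on $\{0,\dots,|J_i|-1\}$, $i\le K$. That sum is symmetric about its mean. The mean is at least $KN/4$, since $|J_i|-1\ge N/2$.

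Consequently, with probability at least $1/2$, the number of queries that the auxiliary oracle can answer is

$$W+L-K\ge KN/4+q^2-2-2K\ge q^2+KN/8 .$$

*Comparison with the true oracle.* At point 2, call level $l$ *fresh* if $l>i$ or $l=i>K$. The vector $v_l$ of a fresh level has not been used so far. Hence the conditional expectation of $\xi_{lj}^2$ is at most $\|x\|^2/d$. By Markov's inequality and a union bound, for large $d$ the following holds with probability at least $0.9$: at each of the first $\lfloor q^2+KN/8\rfloor$ queries that it answers, all fresh levels satisfy

$$|\varphi_l(x)|\le\tau\|x\|/(12L).$$

On this event there are two cases.

- If $\|x\|\le4L$, the fresh levels have $|\varphi_l|\le\tau/3$, and $\varphi_i\ge-\tau/3$. The term of level $i$ strictly exceeds all later terms, and $f(x)\ge-(L+\frac13)\tau>-1+\varepsilon$.
- If $\|x\|>4L$, the term $\|x\|/L-2$ exceeds $\|x\|/(2L)$. It is therefore positive and strictly exceeds all terms of levels after $i$.

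In both cases the two oracles agree and $x$ is not an $\varepsilon$-solution. Thus all of the first $\lfloor q^2+KN/8\rfloor$ calls fail with probability at least $0.4$. The same is true for some fixed choice of the $v_i$ and $j_i$. □

Theorem 3 concerns the class $P(G,\Lambda,q)$. We do not claim that the term of order $N$ is necessary under the additional growth condition of Theorem 2.

The next theorem shows that the number of parameters alone does not determine the cost.

**THEOREM 4** *In (2), replace the condition $H_*\in G$ by $H_*^{-1}\in G$. For every $n\ge3$ there is a three-dimensional space $G$ such that, with $\Lambda=3n^4$ and $q=3$, every method solving the resulting class needs at least $2n/3$ calls.*

**PROOF** Let $G$ consist of the diagonal matrices with entries $\theta_0+\theta_1\cos(2\pi j/n)+\theta_2\sin(2\pi j/n)$. Choose $k$ uniformly in $\{1,\dots,n\}$, take $\varepsilon=1/2$, and put

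$$f(x)=\max\Big\{-1,\ \max_{j\ne k}\Big(nx_j-\sum_lx_l\Big)\Big\},\qquad (H_*^{-1})_{jj}=2+n^4\Big(1-\cos\frac{2\pi(j-k)}n\Big).$$

Then $H_*^{-1}\in G$. Its $k$-th entry is $2$, and the others lie in $[8n^2,3n^4]$. Each gradient has squared $H_*$-norm at most $\frac12+\frac18$. The $k$-th coordinate vector is a minimizer, with value $-1$ and $H_*^{-1}$-norm $\sqrt2<q\varepsilon$.

Let the oracle return the gradient of the first active piece. Unless the first index maximizing $x_j$ is $k$, we have $f(x)\ge0$, and the answer is the same as for the maximum over all $j$. So the probability of success in $T$ calls is at most $T/n$. □

Factorized matrices $H=BB^T$, also used in [1], do not have this defect. If $B$ ranges over an $N$-dimensional linear space, these products lie in a linear space of dimension at most $N(N+1)/2$, to which Theorem 1 applies.

## 6. ALGORITHM WITH SAMPLED MATRICES

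The integral defining $x^t$ need not be computed exactly.

**THEOREM 5** *There is an absolute constant $C$ with the following property. Let $p\in(0,1)$. In Algorithm 1, replace $x^t$ by the average of $u_t(H)$ over $k\ge Cn/(p\delta^2\lambda)$ independent samples from the density $w_t/Z_t$. Then statements 2 and 3 of Theorem 1 hold with probability at least $1-p\,((1+\delta)q^2+A+1)$.*

**PROOF** Put $\eta=c\,\delta\sqrt\lambda$, where $c$ is a small absolute constant, and $C=c^{-2}$. Let $e$ be the error of the sample mean, let $\Sigma$ be the covariance matrix of $u_t(H)$, and let $\Sigma^+$ be its pseudoinverse. The vector $e$ lies in the range of $\Sigma$, and the expectation of $\langle e,\Sigma^+e\rangle$ is at most $n/k$. So with probability at least $1-p$ we have, for all $g$ simultaneously,

$$|\mathbf EM|\le\eta\,(\mathbf EM^2)^{1/2}.\tag{18}$$

It suffices to show that Lemma 3 holds under (18). The equality $\mathbf EM=0$ was used only after (14) and (16), and in both places the hypotheses of Lemma 2 hold.

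By (9) and (11), the integral of $\rho$ lies in $[1,3/2]$. By (9) and Markov's inequality, its integral over the interval $|z|\le2\mathbf E|M|+1$ is at least $1/3$.

A log-concave probability density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ [22]. So the normalized $\rho$ has $\sigma=O(\mathbf E|M|+1)$. By Chebyshev's inequality its mean is within $3\sigma$ of the interval above. Hence

$$\mathbf EM^2\le\int z^2\rho(z)\,dz=O\big((\mathbf E|M|+1)^2\big).$$

Since $\mathbf E|M|=2a+\mathbf EM$, inequality (18) gives $|\mathbf EM|=O(\eta(a+1))$. For small $c$, inequality (14) then gives $a<3$, so (10) still holds.

For small $c$ we also have $\sqrt\lambda\,|\mathbf EM|\le\lambda\delta/16$. Then (16) gives $B\le\exp(-\lambda/2+\lambda\delta/8)$, which is Lemma 3. A union bound over the iterations completes the proof. □

The density to be sampled is log-concave in dimension $N$, and one evaluation of it is a projection onto $X_t$. This is the setting of the random walk methods of [22]. Sampling requires no calls to the oracle of $f$.

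## 7. ALGORITHM WITH NON-EUCLIDEAN DISTANCES

The same argument can select a distance function for mirror descent. Let $\Theta\subset R^N$ be bounded, open and convex. Let $\psi(\theta,u)\ge0$ be continuous and jointly convex on $\Theta\times X$, with $\psi(\theta,x^0)=0$. Suppose that for every $g$ there is a seminorm $s_g$ on $R^N$ such that

$$u\mapsto s_g(\theta)\,\psi(\theta,u)-\tfrac12\langle g,u\rangle^2\quad\text{is convex on } X\text{ for all }\theta\in\Theta .\tag{19}$$

In Algorithm 1 replace $H$ by $\theta$, $D$ by $\psi/\varepsilon^2$, and $\|g\|_H^2$ by $s_g(\theta)$.

**THEOREM 6** *Let $u\in X_T$. Let $\Theta'\subset\Theta$ have positive volume, and suppose $s_{g^t}\le1$ on $\Theta'$ for all $t<T$. Then*

$$\Big(1-\frac\delta4\Big)T\le\frac2{\varepsilon^2}\sup_{\theta\in\Theta'}\psi(\theta,u)+\frac2\lambda\ln\frac{\operatorname{vol}\Theta}{\operatorname{vol}\Theta'} .$$

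**PROOF** Summing (19) over the coordinate vectors $g$ shows that $\psi(\theta,\cdot)$ is strongly convex, uniformly in $\theta$. So $u_t(\theta)$ exists and is unique, and $\|u_t(\theta)-x^0\|^2$ is bounded by a constant times $F_t(\theta)$. Thus the integrals are finite.

Apply (19) on the segment from $u_t(\theta)$ to another point of $X_t$, use the minimality of $u_t(\theta)$, and let the intermediate point tend to $u_t(\theta)$. This gives (8).

Lemmas 1–3 use only (8), the joint convexity of $D$, and the fact that $s$ is a seminorm. They therefore remain valid. It remains to combine Lemma 3 with
$$Z_T\ge\operatorname{vol}\Theta'\cdot\exp\Big(-\lambda\varepsilon^{-2}\sup_{\theta\in\Theta'}\psi(\theta,u)\Big).\qquad\square$$

For example, divide $u$ into $N$ blocks $u_j$, each with an $\ell_{p_j}$ norm or a Schatten $p_j$-norm, $1<p_j\le2$. Let $\Theta$ lie in the positive orthant and take

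$$\psi(\theta,u)=\sum_{j=1}^N\frac{\|u_j-x_j^0\|_{p_j}^2}{2(p_j-1)\theta_j},\qquad s_g(\theta)=\sum_{j=1}^N|\theta_j|\,\|g_j\|^2_{p_j/(p_j-1)} .$$

Condition (19) holds because $\|\cdot\|_p^2/(2(p-1))$ is 1-strongly convex with respect to $\|\cdot\|_p$ [23].
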